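# Sabotage-Proof Fairness of Exposure in Online Restless Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Merit-fair policies for restless bandits pull each arm according to how much its steady state improves under intervention. We ask whether an arm can spend more time in the good state by sometimes entering the bad state on purpose. We characterize the steady-state exposure rules under which imitating a worse arm never pays. With the reward used in earlier work, only the constant merit function qualifies. With relative risk reduction as the reward, the merit $\exp(c\rho)$ qualifies for $N$ arms and $K$ pulls exactly when $c+\frac{K-1}{N-1}\exp(2c)\le1$. We then prove a dichotomy for online learning over $T$ episodes. If a rule does not qualify, every algorithm with sublinear fairness regret allows a gain of $\Omega(T)$ on some instance. If a smooth rule qualifies, our algorithm attains the optimal $O(\sqrt T)$ fairness regret, and no adaptive strategy of an arm gains more than $\exp(-\Omega(\sqrt T))$. The algorithm uses no payments and never excludes an arm.

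## 1 Introduction

*Restless Multi-Armed Bandits* (RMABs) [1] model a decision-maker who can attend to only a few of many evolving processes. In public healthcare, an arm is a patient, a pull is a call from a health worker, and the good state is adherence to treatment.

A reward-maximizing policy may never call some patients. Sood, Jain and Gujar [2] therefore proposed Merit Fair, which pulls each arm with probability proportional to a merit $g(\mu)$. The reward $\mu$ is the long-run fraction of good states when the arm is always pulled, minus the fraction when it is never pulled. Their algorithm MF-RMAB learns this policy with $O(\sqrt{T\ln T})$ fairness regret in the single-pull case.

Subtracting the second fraction avoids spending calls on patients who would do well anyway. It also means that doing badly when left alone earns calls, and a patient can always skip a dose. We therefore ask: *can an arm that cares only about being in the good state profit from sabotaging itself?* Such an arm has the same reward function as the decision-maker and pays for each sabotage immediately. Still, it can profit for two separate reasons. The fair policy may favor a worse arm too strongly, and the learner may give an early observation too much influence.

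Our contributions are:

- We characterize all sabotage-proof rules based on steady states (Theorem 5.1). No non-constant merit of $\mu$ is among them. For relative risk reduction, we determine exactly which smooth merits are.
- We give an algorithm, SP-RMAB, that learns any smooth rule of this kind with $O(\sqrt T)$ fairness regret and exponentially small gain from sabotage (Theorem 5.7). For other rules, sublinear regret forces linear gain (Proposition 5.4).
- We show that changing the reward alone is insufficient. Under MF-RMAB, with either reward, every arm with $\mu\neq0$ can gain $\Omega(T)$ (Theorem A.1).

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 describes the reward and the algorithm, and Section 5 proves the guarantees. Section 6 gives a numerical example, and the appendix treats MF-RMAB.

## 2 Related Work

### 2.1 Fairness in MAB and RMAB

Wang et al. [3] introduced fairness of exposure for stochastic bandits. It has been extended to multiple pulls [4] and to Shapley-value merits [5]. Herlihy et al. [6] studied the steady states of restless arms under fixed pull probabilities, on which [2] builds. The arms in these works are not strategic. Zhang and Wang [7] protect a different fairness notion against adversarial corruption of rewards.

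### 2.2 Strategic Arms

Braverman et al. [8] consider arms that keep part of their reward, and Ben Yahmed et al. [9] obtain truthful reporting in a related model by paying bonuses. Without payments, Esmaeili et al. [10] make full performance an asymptotic equilibrium. Kleine Buening et al. [11] make truthful reporting of contexts an $\tilde O(\sqrt T)$-equilibrium by threatening elimination, and they also bound regret in every equilibrium.

These models are not formally comparable with ours. Their arms value pulls or retained reward, whereas ours value their own Markov state and may even be harmed by pulls. To our knowledge, incentives under merit fairness in RMABs have not been studied.

### 2.3 Incentives and Statistical Tools

Munro [12] shows that strategic reporting of covariates can make randomized treatment optimal. Underperforming to improve one's future terms is the ratchet effect [13], and the strong influence of early observations on a cumulative estimate appears in Holmström [14]. Relative risk reduction is a classical effect measure [15]. We borrow rounding to a randomly shifted grid from replicable learning [16], and the coupling by pre-drawn outcomes is standard [17].

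## 3 Preliminaries

There are $N$ arms and a budget $1\le K<N$. Each arm has an observed state $s\in\{0,1\}$ (bad or good) and receives an action $a\in\{0,1\}$ (rest or pull). Arm $j$ then moves to the good state with probability $P_j(s,a)$. An *instance* is thus a vector $P\in(0,1)^{4N}$ with coordinates $e=(j,s,a)$. As in [2], the true instance $P^*$ lies in $\mathcal P_\epsilon=[\epsilon,1-\epsilon]^{4N}$ for some $\epsilon\in(0,1/2)$.

There are $T$ episodes of $H$ steps, and $n=TH$. States carry over between episodes. The learner knows $T$ and $\epsilon$. In episode $t$ it chooses exposures $\pi^t\in[0,1]^N$ with sum $K$. At each step it draws a fresh set of $K$ arms with these inclusion probabilities, for example by systematic sampling [18].

For one arm, write $\alpha_a=P_j(0,a)$ and $\beta_a=1-P_j(1,a)$. At exposure $p$, put
$$\alpha(p)=(1-p)\alpha_0+p\alpha_1,\quad \beta(p)=(1-p)\beta_0+p\beta_1,\quad q(p)=\alpha(p)+\beta(p),\quad \lambda(p)=1-q(p).$$
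The steady-state probability of the good state is $f(P_j,p)=\alpha(p)/q(p)$. Let $f_a=f(P_j,a)$, and let
$$\mu=f_1-f_0,\qquad D=\alpha_1\beta_0-\alpha_0\beta_1=q(0)q(1)\mu .$$
Let $\nu_{s,a}(P_j,p)$ be the steady-state frequency of the pair $(s,a)$. It is the product of $f$ or $1-f$ with $p$ or $1-p$. Differentiation gives
$$\frac{\partial f}{\partial p}=\frac{D}{q(p)^2},\qquad \frac{\partial f}{\partial P_j(s,a)}=\frac{\nu_{s,a}(P_j,p)}{q(p)}.\tag{1}$$

### 3.1 Exposure rules

An *exposure rule* maps each instance to a vector $\pi(P)\in(0,1)^N$ with sum $K$. It is a *steady-state rule* if it depends only on the arms' pairs $(f_0,f_1)$. The fairness regret is
$$FR^T=\sum_{t=1}^T\|\pi^t-\pi(P^*)\|_1 .$$
For $e=(j,s,a)$ we write $\nu_e(P)=\nu_{s,a}(P_j,\pi_j(P))$.

A *merit function* $g$ is positive, continuous and non-decreasing on $[-1,1]$. Let $g_j$ be its value at the reward of arm $j$. There are two natural rules, which coincide for $K=1$.

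- The *proportional rule* is $\pi_i=Kg_i/\sum_jg_j$. For it we assume $(K-1)g(1)<(N-1)g(-1)$.
- *Sampling without replacement* with weights $g_j$ is used by MF-RMAB. Here $\pi_i=1-\mathbb E\exp(-g_iU)$, where $U$ is the $K$-th smallest of independent exponential variables with rates $g_j$, $j\ne i$.

In both, $\pi_i$ is smooth in the merits and has positive derivative in $g_i$.

### 3.2 Sabotage

When nature draws the good state for an arm, the arm may *sabotage* and move to the bad state instead. The learner sees only the resulting state. An *honest* arm never sabotages. A strategy may be randomized and may depend on $P^*$, the algorithm and the whole past.

Fix an arm $i$ and let all others be honest. At step $u$, let $X_u$ be its state, $p_u$ its exposure and $b_u$ the indicator of sabotage. Then
$$X_{u+1}=\alpha(p_u)+\lambda(p_u)X_u+\xi_u-b_u,\tag{2}$$
where $|\xi_u|\le1$ and $\xi_u$ has mean zero given the history before step $u$. Let $S=\sum_ub_u$. The *gain* of a strategy is $\mathbb E\sum_{u=1}^nX_{u+1}$ minus the same quantity under honesty.

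An arm can imitate any $Q_i\le P_i$ by refusing each good outcome after $(s,a)$ with probability $1-Q_i(s,a)/P_i(s,a)$. This motivates our definition.

**Definition 3.1.** Let $V_i(P)=f(P_i,\pi_i(P))$. The rule $\pi$ is *sabotage-proof* if each $V_i$ is non-decreasing in the four coordinates of $P_i$.

## 4 Methodology

### 4.1 Redefining the reward

We replace $\mu$ by
$$\rho=\frac{f_1-f_0}{1-\min\{f_0,f_1\}}\in(-1,1).$$
For an arm that benefits from pulls, $\rho$ is the fraction of its bad states that intervention removes. If intervention removes nearly all of them, doing worse at rest barely changes $\rho$.

With $z=\ln\frac{1-f_0}{1-f_1}$ we have $\rho=\operatorname{sign}(z)(1-\exp(-|z|))$. Hence $\rho$ is continuously differentiable ($C^1$).

### 4.2 Online estimation

Definition 3.1 concerns stationary imitation, but an arm can also sabotage at one time and collect later. Four features of our estimator address this.

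1. *Short memory.* Each window of data sets the policy for one further window of almost the same length. Estimates use a preset quota of visits that covers almost the whole window.
2. *An anchor that only rises.* Sabotage can only lower transition frequencies, so good performance is reliable evidence. We keep a coarse record of it and never let the estimate fall far below that record.
3. *Random rounding.* The first anchor is rounded to a random grid, so a few sabotages rarely change it.
4. *Slow switching.* Policies change gradually and after a delay, so timing a sabotage just before a change does not help.

### 4.3 SP-RMAB

The algorithm has small parameters $\kappa,\theta,\delta$ and a large parameter $B$, all independent of $T$. Put
$$r=\lceil\sqrt T\rceil,\qquad \ell_k=\lceil Br(1+\delta)^k\rceil\ \ (k\ge1),\qquad \ell_0=\lceil\ell_1/\delta\rceil,\qquad L_k=H\ell_k .$$
Operations on vectors are coordinatewise, and "clip" is projection onto $[\epsilon/2,1-\epsilon/2]$.

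**Algorithm 1: SP-RMAB.** Set $\pi^{(0)}=(K/N,\dots,K/N)$. Run phases $k=0,1,\dots$ until episode $T$.

1. Set the quotas $m_0(e)=\lceil\epsilon L_0/(2N)\rceil$, or $m_k(e)=\lceil(1-\kappa)L_k\nu_e(A_k)\rceil$ if $k\ge1$.
2. *Window.* Play $\pi^{(k)}$ for $\ell_k$ episodes. Let $N_k(e)$ count the visits to $e$, and let $N_k^+(e)$ count those followed by the good state. Let $Y_k(e)$ be the fraction of good outcomes in the first $m_k(e)$ visits, counting missing visits as bad.
3. If $k=0$, draw $\omega$ uniformly from $[0,\theta)$. Round $Y_0$ down to the grid $\omega+\theta\mathbb Z$ and clip it. This is the anchor $A_1$. Set $Z_1=A_1$.
4. If $k\ge1$, set $Z_{k+1}=\operatorname{clip}\max\{Y_k,A_k-4\theta\}$. *Raise* coordinate $e$ to $A_{k+1}(e)=\operatorname{clip}(A_k(e)+\theta)$ if
$$Y_k(e)>A_k(e)+4\theta\quad\text{or}\quad N_k^+(e)>A_k(e)N_k(e)+4\theta L_k .$$
Otherwise set $A_{k+1}(e)=A_k(e)$.
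5. Set $\pi^{(k+1)}=\pi(Z_{k+1})$. Keep $\pi^{(k)}$ for $r$ more episodes. Then move to $\pi^{(k+1)}$ in $r$ equal increments, one per episode.

## 5 Theoretical Results

We first determine which rules are sabotage-proof. Fix all arms other than $i$, and regard the odds $x=\pi_i/(1-\pi_i)$ as a function of the pair $(f_0,f_1)$ of arm $i$.

**Theorem 5.1.** *A steady-state rule is sabotage-proof if and only if, for every $i$ and every choice of the other arms,*

*(a) $\dfrac{\mu}{(1-f_0)x}$ and $\dfrac{\mu}{f_0\,x}$ are non-increasing in $f_0$, and*

*(b) $\dfrac{\mu x}{1-f_1}$ and $\dfrac{\mu x}{f_1}$ are non-decreasing in $f_1$.*

*If such a rule is $C^1$, then $\partial V_i/\partial P_i(s,a)>0$ everywhere.*

*Proof.* We have $D=q(0)q(1)\mu$ and $q(a)=\beta_a/(1-f_a)=\alpha_a/f_a$. Any two values of $f_a$ can be connected by changing only $\alpha_a$, or only $\beta_a$, provided the other is small. So (a) says exactly that $D/x$ is non-increasing in both entries $P_i(s,0)$. Likewise, (b) says that $Dx$ is non-decreasing in both entries $P_i(s,1)$.

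Let $\Omega_a=\alpha_a/\beta_a$ and $\Omega=V_i/(1-V_i)=(\alpha_0+x\alpha_1)/(\beta_0+x\beta_1)$. Then
$$\Omega_1-\Omega=\frac{D}{\beta_1(\beta_0+x\beta_1)},\qquad \Omega-\Omega_0=\frac{xD}{\beta_0(\beta_0+x\beta_1)}.\tag{3}$$

*Necessity.* Take $Q_i\le P_i$ differing only under action 0, and multiply $(\alpha_0,\beta_0)$ by $t\in(0,1)$ in both. This preserves their order and their values of $f_0$ and $x$. By (3), $(\Omega_1-\Omega)/t\to D/(x\beta_1^2)$ as $t\to0$, where $D$ is the unscaled value. The two matrices share $\Omega_1$ and $\beta_1$, so monotonicity of $\Omega$ gives (a). Scaling $(\alpha_1,\beta_1)$ instead gives $(\Omega-\Omega_0)/t\to xD/\beta_0^2$, and hence (b).

*Sufficiency.* For $y,z$ of the same sign let $h(y,z)=yz/(y+z)$, with $h(0,0)=0$. This function is non-decreasing in the coordinatewise order on its domain. With $\Delta=\Omega_1-\Omega_0=D/(\beta_0\beta_1)$, equation (3) becomes
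$$\Omega=\Omega_1-h\Big(\Delta,\frac{D}{x\beta_1^2}\Big)=\Omega_0+h\Big(\Delta,\frac{xD}{\beta_0^2}\Big).$$
Increasing $P_i(s,0)$ increases neither argument in the first expression. Increasing $P_i(s,1)$ decreases neither argument in the second. So $\Omega$ is non-decreasing.

*Strictness.* Put $v=x\beta_1/(\beta_0+x\beta_1)\in(0,1)$. Where $D\ne0$, the derivative of $h$ in its first argument is $(1-v)^2$ in the first expression and $v^2$ in the second. Thus $\partial\Omega\ge(1-v)^2\partial\Omega_0>0$ along $P_i(s,0)$, and $\partial\Omega\ge v^2\partial\Omega_1>0$ along $P_i(s,1)$. These bounds extend to $D=0$ by continuity. ∎

**Corollary 5.2.** *With the reward $\mu$, neither rule of Section 3.1 is sabotage-proof unless $g$ is constant.*

*Proof.* Here $x=\psi(\mu)$ is a strictly increasing function of $g(\mu)$. For $0<\mu<\mu'<1$, compare $f_0=f_1-\mu$ with $f_0=f_1-\mu'$ in the first function of (a), and let $f_1\to1$. This gives $\psi(\mu')\le\psi(\mu)$. For $-1<\mu<\mu'<0$, the first function of (b) gives the same inequality as $f_0\to1$. Since $g$ is non-decreasing and continuous, it is constant. ∎

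**Corollary 5.3.** *With the reward $\rho$ and a $C^1$ merit function, the proportional rule is sabotage-proof if and only if*
$$|\rho|\frac{g'(\rho)}{g(\rho)}+\frac{K-1}{N-1}\,\frac{g(\rho)}{g(-1)}\le1\qquad\text{for all }\rho\in[-1,1].$$
*For $g(\rho)=\exp(c\rho)$ this reads $c+\frac{K-1}{N-1}\exp(2c)\le1$, which is $c\le1$ for a single pull.*

*Proof.* Write $x=\psi(\rho)$, where $\psi$ is non-decreasing. The four functions in Theorem 5.1 have the sign of $\mu$, so we may treat each sign separately.

For $\mu>0$, condition (b) is automatic. The first function in (a) is $\rho/\psi(\rho)$, and the second is this times the decreasing factor $(1-f_0)/f_0$. Since $\rho$ decreases in $f_0$, (a) is equivalent to $\rho\psi'\le\psi$.

For $\mu<0$, condition (a) is automatic. The first function in (b) is $\rho\psi(\rho)$, and the second is this times $(1-f_1)/f_1$. So (b) is equivalent to $-\rho\psi'\le\psi$.

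With $G=\sum_{j\ne i}g_j$ we have $\psi=Kg/(G-(K-1)g)$. The condition $|\rho|\psi'\le\psi$ becomes $|\rho|g'/g\le1-(K-1)g/G$. The infimum of $G$ is $(N-1)g(-1)$. ∎

The theorem also limits how concentrated any sabotage-proof steady-state rule can be. With $f_1$ and the other arms fixed, (a) shows that $\rho/\pi_i=\rho+\rho/x$ is non-decreasing in $\rho>0$. Thus exposure can grow at most proportionally with $\rho$.

We now turn to learning. No algorithm can repair a rule that fails Definition 3.1.

**Proposition 5.4.** *Suppose $\pi$ is not sabotage-proof and $\epsilon$ is small enough. For every algorithm with $\mathbb E\,FR^T=o(T)$ on each instance of $\mathcal P_\epsilon$, some arm on some instance can gain $\Omega(T)$.*

*Proof.* Take $P$ and $Q=(Q_i,P_{-i})$ with $Q_i\le P_i$ and $V_i(Q)>V_i(P)$. For small $\epsilon$ both lie in $\mathcal P_\epsilon$. Replacing $p_u$ by $\pi_i(P)$ in (2) causes an error of at most $|p_u-\pi_i(P)|$. Summing expectations shows that an honest arm earns $nV_i(P)+o(T)$. If the arm imitates $Q_i$, the run has the law of an honest run on $Q$, and it earns $nV_i(Q)+o(T)$. ∎

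For the rest of this section, $\pi$ is a sabotage-proof $C^1$ steady-state rule. By Theorem 5.1 and compactness, there is $\sigma\in(0,1/4)$ such that
$$\partial V_i/\partial P_i(s,a)\ge\sigma\quad\text{on }\mathcal P_{\epsilon/2},\ \text{for all }i,s,a.\tag{4}$$

**Constants.** We choose $\kappa,\ d,\ \theta,\ \delta,\ 1/B$ in this order, each small enough in terms of the earlier ones, and then take $T$ large. The radius $d$ appears only in the analysis. In the proofs, $C$ and $O(\cdot)$ depend only on $N,K,H,\epsilon,\pi$, and not on these five parameters.

Let $k^*$ be the last index such that the move to $\pi^{(k^*)}$ begins by episode $T$. Let $L_k'\le L_k$ be the number of steps played in window $k$, so $L'_k=L_k$ for $k<k^*$. Summing geometric series gives, for $k\ge1$,
$$L_{k+1}\le(1+2\delta)L_k,\qquad L_k\le2\delta\sum_{l<k}L_l,\qquad\sum_{1\le l<k^*}\sqrt{L_l}\le\frac{C\sqrt T}{\delta}\le\frac{CL_0}{B}.\tag{5}$$

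**Coupling.** We compare a run in which arm $i$ follows an arbitrary strategy with an honest run, marked by $\circ$. For each $k$ and $e$, draw a tape of independent Bernoulli$(P^*(e))$ variables. Nature answers the $l$-th visit to $e$ in window $k$ with the $l$-th entry.

The runs share the tapes, the initial states and $\omega$. All their other randomness is independent, and each run sees only its own history. Let $\bar Y_k(e)$ be the mean of the first $m_k(e)$ tape entries, and let $S_k$ count the sabotages in window $k$. Define
$$\phi(Z)=f(P_i^*,\pi_i(Z)),\qquad w_u=\sum_{l=0}^{n-u}\ \prod_{v=u+1}^{u+l}\lambda(p_v).$$
The next lemma splits the gain into the benefit of changed exposures and a price $w_u$ for each sabotage.

**Lemma 5.5.** *We have $\epsilon\le w_u\le1/(2\epsilon)$, and $w_u=1/q(p_u)+O(1/r)$ for $u\le n-r$. Moreover,*
$$\mathrm{Gain}\le\mathbb E\Big[\sum_{k=1}^{k^*}\Gamma_k-\sum_uw_ub_u\Big]+Cn(1-2\epsilon)^r,$$
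*where $\Gamma_k=L_k'\big(\phi(Z_k)-\phi(Z_k^\circ)\big)+C(L_k/B)\|Z_k-Z_k^\circ\|_1$.*

*Proof.* We have $|\lambda|\le1-2\epsilon$ and $|p_v-p_u|\le|v-u|/r$. Hence $w_u\le1/(2\epsilon)$ and
$$w_u=\sum_{l=0}^{n-u}\lambda(p_u)^l+O(1/r).$$
The sum is at least $\min\{1,1+\lambda(p_u)\}\ge2\epsilon$. This gives the claims about $w_u$.

Let $y_1=X_1$ and $y_{u+1}=\alpha(p_u^\circ)+\lambda(p_u^\circ)y_u$. Put $\eta(y)=(1-y)(\alpha_1-\alpha_0)+y(\beta_0-\beta_1)$. Subtracting this recursion from (2) and unrolling gives
$$\sum_u(X_{u+1}-y_{u+1})=\sum_uw_u\big[(p_u-p_u^\circ)\eta(y_u)-b_u+\xi_u\big].$$
Likewise, $\sum_u(X^\circ_{u+1}-y_{u+1})=\sum_uw_u^\circ\xi_u^\circ$.

By the delay in step 5, the exposures $p_u,\dots,p_{u+r}$ are known before step $u$. So $w_u$ is within $C(1-2\epsilon)^r$ of a variable known before step $u$, and $|\mathbb E\,w_u\xi_u|\le C(1-2\epsilon)^r$. The same holds in the honest run.

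It remains to bound $\sum_uw_u(p_u-p_u^\circ)\eta(y_u)$. In window $k$ the two exposures are constants $p$ and $p^\circ$, which are equal if $k=0$. Write $f^\circ=f(P_i^*,p^\circ)$. The difference $y_u-f^\circ$ decays geometrically from the start of the window, and $w_u-1/q(p)$ decays geometrically with the distance from its end. Also,
$$(p-p^\circ)\eta(f^\circ)/q(p)=f(P_i^*,p)-f^\circ .$$
So window $k\ge1$ contributes $L'_k(\phi(Z_k)-\phi(Z_k^\circ))+O(|p-p^\circ|)$. Outside its window, $\pi^{(k)}$ affects at most $3rH\le3L_k/B$ steps. Since $\pi$ is Lipschitz on $\mathcal P_{\epsilon/2}$, the second term of $\Gamma_k$ covers both errors. ∎

Let $\mathcal G$ be the event that the following hold for all $k<k^*$.

- For every $e$ and every $m\in[\theta L_k,L_k]$, the first $m$ entries of tape $(k,e)$ have mean within $\theta$ of $P^*(e)$.
- In both runs, $\big|N_k(j,s,1)-\pi^{(k)}_j\sum_aN_k(j,s,a)\big|\le\theta L_k$ for all $j,s$.

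Every $L_k$ is at least $\sqrt T$. The Hoeffding and Azuma inequalities therefore give $\Pr(\mathcal G^c)\le\exp(-c_0\sqrt T)$ for some $c_0>0$.

Call a phase $k\ge1$ *near* if $\|A_k-P^*\|_\infty\le d$. We next record how the algorithm behaves on $\mathcal G$.

**Lemma 5.6.** *On $\mathcal G$, the following hold in both runs, for windows $k<k^*$ and the vectors computed from them.*

1. *$\|Y_0-Y_0^\circ\|_1\le CS_0/L_0$. This uses only the part of $\mathcal G$ concerning window 0.*
2. *$A_k\le P^*+\theta$, and a coordinate is raised only when $A_k(e)<P^*(e)-3\theta$. Coordinates of honest arms satisfy $A_k(e)\ge P^*(e)-2\theta$.*
3. *For $k\ge1$, we have $Y_k\le Z_{k+1}\le\bar Y_k$ and $A_k-5\theta\le Z_k\le P^*+\theta$.*
4. *In a near phase, honest arms fill all their quotas. So does arm $i$, unless $S_k\ge\kappa L_k/C$.*

*Proof.* Fix an arm $j$ and a window $k$, with exposure $p$. Let $M$ be the number of steps of the window at which the arm is in the good state. Then $\sum_{s,a}N_k^+(j,s,a)$ is within 1 of $M$. For any matrix $Q$, with its own functions $\alpha_Q$ and $\lambda_Q$, the second part of $\mathcal G$ gives
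$$\sum_{s,a}Q(s,a)N_k(j,s,a)=L_k\alpha_Q(p)+\lambda_Q(p)M+O(\theta L_k).\tag{6}$$
By the first part, the number of good draws at $e$ is within $\theta L_k$ of $P^*(e)N_k(e)$. (This is trivial if $N_k(e)<\theta L_k$.) Taking $Q=P_j^*$ yields
$$M=L_kf(P_j^*,p)-S_k/q(p)+O(\theta L_k),\tag{7}$$
where $S_k$ is read as 0 for an honest arm. Consequently,
$$N_k(j,s,a)=L_k\nu_{s,a}(P_j^*,p)+O(\theta L_k+S_k).\tag{8}$$

*Part 1.* In window 0 every steady-state frequency is at least $\epsilon/N$. By (8), honest arms fill their quotas, and so does arm $i$ unless $S_0\ge L_0/C$. If all quotas are filled, each sabotage changes $Y_0$ by at most $1/m_0(e)$. Otherwise the bound is trivial.

*Part 2.* We always have $Y_k\le\bar Y_k\le P^*+\theta$ and $N_k^+(e)\le P^*(e)N_k(e)+\theta L_k$. So either test in step 4 implies $A_k(e)<P^*(e)-3\theta$, and the upper bound follows by induction. For an honest arm, $Y_0(e)=\bar Y_0(e)\ge P^*(e)-\theta$, and rounding loses at most $\theta$.

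*Part 3.* Each of $Y_k$, $A_k-4\theta$ and $\epsilon/2$ is at most $\bar Y_k$, and $\bar Y_k\le P^*+\theta\le1-\epsilon/2$. Also $A_{k+1}\le A_k+\theta$ and $Z_1=A_1$. The claims follow from step 4.

*Part 4.* Part 3 gives $\|Z_k-P^*\|_\infty\le2d$ in a near phase. By (8),
$$N_k(e)=L_k\nu_e(P^*)+O(dL_k+S_k),\qquad m_k(e)=(1-\kappa)L_k\nu_e(P^*)+O(dL_k).\tag{9}$$
The claim follows because $\nu_e\ge1/C$ and $d$ is small relative to $\kappa$. ∎

We can now prove the main guarantee.

**Theorem 5.7.** *Let $\pi$ be a sabotage-proof $C^1$ steady-state rule. There are parameters for SP-RMAB and constants $C_1,c_1>0$, all depending only on $N,K,H,\epsilon,\pi$, such that the following hold for every $T$ and every $P^*\in\mathcal P_\epsilon$.*

*(i) If all arms are honest, then $\mathbb E\,FR^T\le C_1\sqrt T$.*

*(ii) For every arm and every strategy of that arm,*
$$\mathrm{Gain}\le C_1\exp(-c_1\sqrt T)-c_1\,\mathbb E[S].$$

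*Proof.* Bounded $T$ is covered by enlarging $C_1$.

(i) On $\mathcal G$, Lemma 5.6 shows that every phase $k\ge1$ of the honest run is near and $Z^\circ_{k+1}=\bar Y^\circ_k$. Quotas are fixed before their tapes are read and are at least $L_k/C$. Hence $\mathbb E\|\bar Y_k^\circ-P^*\|_1\le C/\sqrt{L_k}$. This estimate affects $O(L_k)$ episodes. Adding the first two phases and using (5),
$$\mathbb E\,FR^T\le CL_0+C\sqrt T/\delta+CT\Pr(\mathcal G^c)\le C_1\sqrt T .$$

(ii) We work on $\mathcal G$ until the last step. Let $W_k$ be the sum of $w_ub_u$ over window $k$. Let $\tau$ be the first near phase, or $k^*$ if there is none before it. Anchors never fall and stay below $P^*+\theta$, so every phase after a near phase is near.

*Step 1: in a near phase, a sabotage costs more than it buys.* Let $\tau\le k<k^*$, and let $q^*=q(\pi_i(P^*))$. By (1), (4) and $\nu_e\le1$, each coordinate $e$ of arm $i$ satisfies
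$$-\partial_e\phi(P^*)=\nu_e(P^*)/q^*-\partial_eV_i(P^*)\le\nu_e(P^*)(1/q^*-\sigma).$$
By uniform continuity, for small $d$,
$$-\partial_e\phi(Z)\le\nu_e(P^*)(1/q^*-3\sigma/4)\quad\text{whenever }\|Z-P^*\|_\infty\le2d .$$
The right side is positive because $1/q^*\ge1/2$.

Put $z=\bar Y_k-Z_{k+1}$. By Lemma 5.6, $z\ge0$ and $z$ vanishes outside arm $i$. Both $\bar Y_k$ and $Z_{k+1}$ lie within $2d$ of $P^*$. Since $Z^\circ_{k+1}=\bar Y^\circ_k$, the mean value theorem gives
$$\Gamma_{k+1}\le L_{k+1}\sum_e\Big[\nu_e(P^*)\Big(\frac1{q^*}-\frac{3\sigma}4\Big)+\frac CB\Big]z_e+CL_k\|\bar Y_k-\bar Y_k^\circ\|_1 .$$

We claim that the first term is at most $(1/q^*-\sigma/2)S_k$.

- If all quotas are filled, then $\sum_em_k(e)z_e\le S_k$. By (5) and (9), $L_{k+1}\nu_e(P^*)/m_k(e)\le1+O(\kappa)$. The claim follows for small $\kappa$ and $1/B$.
- Otherwise $S_k\ge\kappa L_k/C$. The first term is then at most $CdL_k\le S_k/4$, which again suffices.

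By Lemma 5.5, $W_k\ge(1/q^*-\sigma/4)S_k$. Therefore
$$\Gamma_{k+1}-W_k\le-\sigma S_k/4+CL_k\|\bar Y_k-\bar Y_k^\circ\|_1 .\tag{10}$$

*Step 2: keeping the anchor low is costly.* Call a phase $k\in[1,\tau]$ *ordinary* if $k<\tau$ and no coordinate is raised in phase $k-1$ or $k$. Otherwise call it *exceptional*.

Let $k$ be ordinary, and let $M$ be the good-state count of arm $i$ in its window. We have $\|Z_k^\circ-P^*\|_\infty\le2\theta$ and $1/B,1/r\le\theta$. So Lemma 5.5 and (7) give
$$\Gamma_k-W_k\le M-L_kV_i(P^*)+O(\theta L_k).$$

Since nothing is raised in phase $k$, we have $N_k^+(e)\le A_k(e)N_k(e)+4\theta L_k$. Applying (6) with $Q=A_{k,i}$, the anchor of arm $i$, gives
$$M\le L_kf(A_{k,i},\pi_i(Z_k))+O(\theta L_k).$$
Since nothing is raised in phase $k-1$, we have $\|Z_k-A_k\|_\infty\le4\theta$. Thus $M\le L_kV_i(A_k)+O(\theta L_k)$.

Now $A_k\le P^*+\theta$, and the coordinates of the other arms are within $2\theta$ of $P^*$. The phase is not near, so some coordinate of arm $i$ is more than $d$ too low. By (4), $V_i(A_k)\le V_i(P^*)-\sigma d+O(\theta)$. Hence
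$$\Gamma_k-W_k\le-\sigma dL_k/2 .\tag{11}$$

*Step 3: exceptional phases are short.* By Lemma 5.6 there are at most $4/\theta$ raises, and so at most $9/\theta$ exceptional phases. Let $L_{\rm ex}$ and $L_{\rm ord}$ be the sums of $L_k$ over exceptional and ordinary phases. By (5),
$$L_{\rm ex}\le(18\delta/\theta)(L_0+L_{\rm ord}+L_{\rm ex}).$$
Since $\Gamma_k\le CL_k$, the exceptional phases contribute at most $C(\delta/\theta)(L_0+L_{\rm ord})$. For small $\delta$, half of the loss in (11) absorbs the term in $L_{\rm ord}$. The remaining half is at least $\sigma dS_k/4$ in each ordinary phase.

*Step 4: the remaining terms require a changed anchor.* Let $\mathcal E=\{A_1\ne A_1^\circ\}$. Outside $\mathcal E$, Lemma 5.6 shows that neither run ever raises a coordinate. The runs then have the same anchors and quotas. In particular $\tau=1$, $\Gamma_1=0$, and $\bar Y_k=\bar Y_k^\circ$ for all $k<k^*$.

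The costs $W_k$ used in (10) and (11) belong to different windows. Every other sabotage, including those in window 0, costs at least $\epsilon$. Put $c_2=\min\{\epsilon/2,\sigma d/4\}$. We have shown that on $\mathcal G$,
$$\sum_k\Gamma_k-\sum_uw_ub_u\le-c_2S-\frac\epsilon2S_0+C\,\mathbf 1_{\mathcal E}\Big[\frac{\delta L_0}\theta+\sum_{1\le k<k^*}L_k\|\bar Y_k-\bar Y_k^\circ\|_1\Big].\tag{12}$$
Off $\mathcal G$, the same inequality holds with $Cn$ added to the right side.

*Step 5: taking expectations.* For $k\ge1$, the event $\mathcal E$ and both runs' quotas for phase $k$ are jointly independent of the tapes of phase $k$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\bar Y_k-\bar Y_k^\circ\|_1\big]\le C\Pr(\mathcal E)/\sqrt{L_k}.$$
By (5), the last term of (12) has expectation at most $C(\delta/\theta+1/B)L_0\Pr(\mathcal E)$.

The shift $\omega$ is drawn after window 0. Given that window in both runs, the grid separates $Y_0$ from $Y_0^\circ$ with probability at most $\|Y_0-Y_0^\circ\|_1/\theta$. Part 1 of Lemma 5.6 therefore gives
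$$\Pr(\mathcal E)\le\frac{C\,\mathbb E[S_0]}{\theta L_0}+\Pr(\mathcal G^c).$$

Choose $\delta$ and $B$ so that $C(\delta/\theta^2+1/(B\theta))\le\epsilon/2$. The term $-\frac\epsilon2\mathbb E[S_0]$ then absorbs this contribution. Lemma 5.5 yields
$$\mathrm{Gain}\le-c_2\,\mathbb E[S]+Cn\Pr(\mathcal G^c)+Cn(1-2\epsilon)^r,$$
which proves (ii). ∎

Since $\Pr(S\ge1)\le\mathbb E[S]$, we obtain the following.

**Corollary 5.8.** *Under SP-RMAB, honesty is a Nash equilibrium up to $C_1\exp(-c_1\sqrt T)$ on every instance. A best response to honest arms sabotages at least once with probability at most $(C_1/c_1)\exp(-c_1\sqrt T)$.*

The order $\sqrt T$ is optimal even without incentives, provided $\pi$ is not constant on $\mathcal P_\epsilon$. This follows from the usual two-point argument. Join two instances with different exposures by a segment, and cut it into $\lceil R\sqrt T\rceil$ equal pieces. The exposures at the ends of some piece differ by $\Omega(1/(R\sqrt T))$. The laws of the two runs have Kullback–Leibler divergence $O(1/R^2)$. For a large constant $R$, their total variation distance is at most $1/2$, so one of them has regret $\Omega(\sqrt T)$.

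Theorem 5.7 uses sabotage-proofness only through (4). It therefore also covers the original merit $\exp(c\mu)$ when $c$ is small enough. Corollary 5.2 shows that no fixed $c>0$ works for all $\epsilon$.

## 6 Numerical Illustration

The values below come from the closed form of $f$; no simulations were run. Take $K=1$ and five identical arms with
$$P(0,0)=0.05,\quad P(1,0)=0.9,\quad P(0,1)=0.9,\quad P(1,1)=0.99 .$$
These satisfy the constraints of the Synthetic-alternate domain of [2], with its value $\epsilon=0.01$. Under honesty, each arm has exposure $0.2$ and is in the good state a fraction $0.728$ of the time.

Now let one arm refuse four of every five unaided recoveries, so that it imitates $P(0,0)=0.01$. Its $f_0$ falls from $1/3$ to $1/11$.

| Merit | Saboteur's exposure | Saboteur's fraction of good states |
|---|---|---|
| $\exp(3\mu)$, the default in [2] | 0.341 | 0.819 |
| $\exp(\mu)$ | 0.242 | 0.742 |
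| $\exp(\rho)$ | 0.201 | 0.697 |

Sabotage pays under both merits of $\mu$ and loses under the merit of $\rho$. If all five arms sabotage in this way, exposures return to $0.2$ and every arm falls to $0.696$.

## 7 Conclusion/Future Work

We characterized the steady-state exposure rules that never reward an arm for harming itself. Every smooth rule of this kind can be learned at the optimal rate in $T$, with an exponentially small incentive to deviate.

The guarantee concerns deviations by one arm, and it does not exclude collusion or other equilibria. Its constants come from compactness and are not optimized. It remains open whether the gain can be made exactly zero at the same regret, and how the characterization extends to more than two states.

## Appendix A: SP-RMAB vs MF-RMAB

Let $N^t(e)$ count the visits to $e$ before episode $t$. MF-RMAB forms a matrix $P^{+,t}$ by adding a bonus $O(\sqrt{\ln(2t)/N^t(e)})$ to the empirical frequencies over the whole past, capped at 1. It computes rewards from this matrix and samples without replacement. We allow either $\mu$ or $\rho$ as the reward, with any value in $[-1,1]$ where the formula is undefined.

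An observation in episode $t$ has total weight of order $\ln(T/t)$ in later estimates. For early observations this outweighs the cost of sabotage.

**Theorem A.1.** *Let $g$ be $C^1$ with $g'>0$. Under MF-RMAB with either reward, on every instance in $\mathcal P_\epsilon$, every arm with $\mu\ne0$ can gain $\Omega(T)$.*

*Proof.* Let $\pi$ be the corresponding rule, and let $i$ be the arm. Take $e=(i,0,0)$ if $\mu>0$, and $e=(i,0,1)$ if $\mu<0$. Let $\mathbf 1_e$ be the unit vector of this coordinate, and put
$$\varphi(z)=f\big(P_i^*,\pi_i(P^*-z\mathbf 1_e)\big).$$
Increasing $z$ moves the reward, and hence the exposure, in the direction of the sign of $\mu$ at a nonzero rate. By (1), $\varphi'(0)>0$. Choose $\zeta\in(0,\epsilon/2]$ and $c_3>0$ such that $\varphi(z)\ge\varphi(0)+c_3z$ on $[0,\zeta]$.

Fix $\chi\in(0,1)$. The arm imitates $P^*-\zeta\mathbf 1_e$ for $t_1=\lfloor\chi T\rfloor$ episodes and is honest afterwards.

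Exposures and effective transition probabilities are bounded away from 0 and 1. So there is $c_4>0$, independent of $\chi$, such that each coordinate is visited at each step $u\ge2$ with probability at least $2c_4$, given the history through the actions of step $u-1$.

Apply Azuma's inequality to the visit counts and to the outcomes. With probability $1-o(1)$, uniformly for $t>t_1$, all counts are at least $c_4H(t-1)$ and
$$P^{+,t}=P^*-z_t\mathbf 1_e+o(1),\qquad z_t=\zeta\,\frac{N^{t_1+1}(e)}{N^t(e)}\in\Big[\frac{\zeta c_4t_1}{t},\ \zeta\Big].$$
On this event $z_t$ changes by $O(1/T)$ per episode. Hence $\mathbb E\sum_{u>Ht_1}|p_{u+1}-p_u|=o(T)$.

At honest steps, (2) can be written as
$$X_u=f(P_i^*,p_u)+\frac{X_u-X_{u+1}+\xi_u}{q(p_u)}.$$
The terms $\xi_u/q(p_u)$ have mean zero. Summation by parts then gives
$$\mathbb E\sum_{u>Ht_1}X_u\ge H(T-t_1)\varphi(0)+Hc_3c_4\zeta\,t_1\ln(T/t_1)-o(T).$$

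The same calculation with $\zeta=0$ shows that honesty earns at most $Ht_1+H(T-t_1)\varphi(0)+o(T)$. The gain is therefore at least
$$\chi HT\big(c_3c_4\zeta\ln(1/\chi)-1\big)-o(T),$$
which is $\Omega(T)$ for small $\chi$. ∎
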